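# Boundary Locking in Augmented Lagrangian Physics-Informed Neural Networks (AL-PINNs)

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian Physics-Informed Neural Networks (AL-PINNs) are derived from a constrained problem: minimize the PDE residual among the networks that satisfy the boundary condition. In this paper, we ask which networks those are. We prove that a network of any width and depth, with tanh, sigmoid, sine, softplus, SiLU, Mish or GELU activations, is determined on all of $\mathbb R^d$ by its values on an arbitrarily small curved piece of an algebraic surface. On a ball with zero Dirichlet data, the only feasible network is therefore the zero function. This locking persists for generic boundary collocation points once they outnumber the parameters, and for tanh networks this threshold is asymptotically sharp within a factor of four. For the Helmholtz equation on a ball, with a fixed architecture and bounded weights, we deduce that a growing penalty drives the minimizers to zero and that the augmented Lagrangian iteration never converges. Its running mean nevertheless satisfies the boundary condition in the limit, with a limiting $H^2$ error that tends to zero as the width grows.

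## 1. Introduction

Physics-Informed Neural Networks (PINNs) [1] approximate the solution of a PDE by minimizing an interior residual together with a boundary error. The relative weight of the two terms is hard to choose. Son, Cho and Hwang [2] avoid the choice by making the boundary condition a constraint on the network. They relax this constraint with a fixed penalty $\beta$ and a multiplier $\lambda\in L^2(\partial\Omega)$, and they train by solving the resulting max–min problem.

The available theory does not examine the constrained problem itself. In the analysis of [2], the width grows along the iteration and the domains are rectangles. The convergence theory for related Uzawa methods [3] is set in Sobolev spaces. In both settings, the constraint is met only by a limiting function that need not be a network.

This leaves two questions. Does the constrained problem over networks approximate the PDE? If it does not, what does its relaxation compute? Universal approximation does not answer the first question, because a dense set can meet a subspace of infinite codimension in a single point.

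In this paper, we show that exactly this happens whenever the boundary contains a curved algebraic piece, such as a circular arc or a nonplanar spline patch. Following finite element terminology [4], we call the phenomenon *locking*. Section 2 states the rigidity theorem that causes it. Section 3 derives the consequences for the constrained problem, the penalty method and boundary collocation. It then shows that, on a ball, the augmented Lagrangian method escapes locking through a duality gap that is asymptotically as large as possible. Section 4 gives examples that test the hypotheses.

### 1.1. Related works

**Exact boundary conditions.** Boundary values can be built into the trial functions with a multiplicative cutoff [5]. Müller and Zeinhofer [6] showed that exact boundary values give $H^2$ error estimates, whereas an $L^2$ penalty gives only $H^{1/2}$ estimates. They also remarked informally that standard architectures can hardly encode boundary values. This is not true of every activation: ReLU networks with zero boundary values are dense in $H^1_0$ [7]. We know of no earlier result determining the feasible set on a curved domain for the smooth activations used in PINNs.

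**Duality in constrained learning.** Basir and Senocak [8] use a constrained formulation close to that of [2]. Increasing the penalty is the classical way to close a nonconvex duality gap [9]. Elenter, Chamon and Ribeiro [10] discuss oscillating iterates and prove near-feasibility for finitely many inequality constraints under a Slater condition. In their setting, the duality gap is small for rich parametrizations. We find the opposite behavior. Our averaging estimate is of the kind used in dual subgradient methods [11], and we use Maurey's sampling argument as in [12].

**Identifiability and transcendence.** Fefferman [13] and Vlačić and Bölcskei [14] recover the parameters of a network from the function on the whole input space. Bioli et al. [15] prove linear independence results for shallow tanh networks on open sets. Our question is whether a thin set determines the function. The main tool is the method of Ax [16] and Rosenlicht [17], which has been extended to many differential equations [18]. Marcotte and Bruna [19] recently applied Ax's theorem to interpolation by self-attention. For collocation, we borrow a dimension count from Sontag [20] and the doubling of a network used in memory capacity bounds [21].

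## 2. Preliminaries and Methods

### 2.1. Preliminaries

Let $\mathcal S$ consist of $\tanh$, $\sin$, $\exp$, $\operatorname{erf}$ and the functions
$$
\frac1{1+e^{-t}},\qquad \log(1+e^t),\qquad \frac t{1+e^{-t}},\qquad t\tanh\log(1+e^t),\qquad \frac t2\Big(1+\operatorname{erf}\frac t{\sqrt2}\Big).
$$
The last five are the sigmoid, softplus, SiLU, Mish and GELU. All members of $\mathcal S$ are real analytic, and none is a polynomial.

**Definition 2.1.** The space $\mathcal N$ of *networks* is the smallest linear space of real functions on $\mathbb R^d$ that contains the affine functions and is closed under $u\mapsto\sigma(u)$ for every $\sigma\in\mathcal S$.

Thus $\mathcal N$ allows any width, depth and weights, as well as residual connections, mixed activations and sinusoidal features.

**Definition 2.2.** Let $U\subset\mathbb R^\nu$ be open and connected. An *algebraic patch* is a real analytic map $\gamma:U\to\mathbb R^d$ whose components are algebraic over the field $\mathbb C(s)$ of rational functions of $s=(s_1,\dots,s_\nu)$. The patch is *curved* if its image lies in no affine hyperplane.

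Small open pieces of spheres, ellipsoids, cylinders and tori are images of curved patches. So is any arc of the curve $(s,s^2,\dots,s^d)$.

For statements about a fixed architecture, we fix $\sigma\in\mathcal S$ and a number $L\ge1$ of hidden layers. The fully connected network $u_\theta$ of width $n$ has
$$
P(n)=(d+1)n+(L-1)n(n+1)+n+1
$$
parameters. Fix $B\in(0,\infty)$. Let $A_n$ be the set of these networks in which each hidden neuron has incoming weight vector of Euclidean norm at most $B$, and all biases and output weights lie in $[-B,B]$. Let $\mathcal D\subset A_1$ consist of the networks with zero output bias. By placing networks side by side, we obtain
$$
\sum_{i=1}^n c_iw_i\in A_n\qquad\text{whenever } w_i\in\mathcal D,\ |c_i|\le1. \tag{1}
$$

### 2.2. The constrained problem and its relaxation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with trace operator $T$. Put $X=H^2(\Omega)\cap H_0^1(\Omega)$. Unmarked norms and inner products are those of $L^2(\Omega)$ or $L^2(\partial\Omega)$. The sets $A_n$ and $\mathcal D$ are compact in $H^2(\Omega)$.

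We consider the Helmholtz operator $N=\Delta+\kappa^2$, where $\kappa^2$ is not a Dirichlet eigenvalue of $-\Delta$. Fix a solution $u^*\in X\setminus\{0\}$, and set
$$
f=Nu^*\ne0,\qquad J(u)=\|Nu-f\|^2 .
$$
The constrained problem of [2] is
$$
\text{minimize } J(u)\text{ over networks }u\text{ with }Tu=0. \tag{2}
$$
Its augmented Lagrangian and max–min value are
$$
\mathcal L_\lambda(u)=J(u)+\beta\|Tu\|^2+\langle\lambda,Tu\rangle,\qquad
D_n=\sup_{\lambda\in L^2(\partial\Omega)}\ \min_{u\in A_n}\mathcal L_\lambda(u).
$$
We study the quasi-minimizer iteration of [2] at a fixed width. Starting from $\lambda_0=0$, choose $u_k\in A_n$ and update the multiplier so that
$$
\mathcal L_{\lambda_k}(u_k)\le\min_{A_n}\mathcal L_{\lambda_k}+\delta_k,\qquad
\lambda_{k+1}=\lambda_k+\eta\,Tu_k. \tag{3}
$$
Here $\delta_k\to0$ and $0<\eta\le2\beta$.

### 2.3. General statements on rigidity

The following theorem is our main result. It involves neither a PDE nor a bound on the weights.

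**Theorem 2.3.** *Let $\gamma$ be a curved algebraic patch and let $u\in\mathcal N$.*

1. *If $u\circ\gamma=0$, then $u=0$ on $\mathbb R^d$.*
2. *If $u\circ\gamma$ is algebraic over $\mathbb C(s)$, then $u$ is affine.*

Since $\mathcal N$ is a linear space, two networks that agree on the patch agree everywhere, even if their architectures differ.

The proof rests on a transcendence inequality. Write $\mathcal O(U)$ for the ring of complex-valued real analytic functions on $U$, and put $G(t)=\int_0^te^{-\tau^2}d\tau$.

**Lemma 2.4.** *Let $z_1,\dots,z_p\in\mathcal O(U)$ be linearly independent over $\mathbb Q$ modulo constants. Let $y_1,\dots,y_q\in\mathcal O(U)$ be nonconstant, with $y_i\ne\pm y_j$ for $i\ne j$. Then*
$$
\operatorname{trdeg}_{\mathbb C}\ \mathbb C\big(s,\ z_i,\ e^{z_i},\ y_j,\ G(y_j):\ i\le p,\ j\le q\big)\ \ge\ \nu+p+q .
$$

The case $q=0$ is a form of Ax's theorem [16]. The function $G$ is needed only for erf and GELU, and we treat it by Ax's method.

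## 3. Locking and Convergence Analysis

We prove Theorem 3.8 at the end of this section. The remaining proofs are in the Appendix. We begin with a version of a standard approximation result [22].

**Lemma 3.1.** *For every polynomial $p$ there is an $n_0$ such that $p$ is a limit in $C^2(\overline\Omega)$ of linear combinations of $n_0$ elements of $\mathcal D$. In particular, $\operatorname{span}\mathcal D$ is dense in $H^2(\Omega)$.*

Despite this density, the constrained problem does not approximate the PDE.

**Theorem 3.2.** *Suppose that $\partial\Omega$ contains the image of a curved algebraic patch.*

1. *The only network in $\mathcal N$ that is feasible for (2) is $u=0$.*
2. *For every $n$ there are $C>0$ and $\alpha\in(0,1]$ such that*
$$
\|u\|_{H^2(\Omega)}\le C\|Tu\|^\alpha\qquad\text{for all }u\in A_n. \tag{4}
$$
*Hence the minimizers of $J(u)+\beta\|Tu\|^2$ over $A_n$ have $H^2$ norm $O(\beta^{-\alpha/2})$ as $\beta\to\infty$.*
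3. *For every $n$ and $\beta$, the augmented Lagrangian has no saddle point in $A_n\times L^2(\partial\Omega)$.*

**Remark 3.3.** Estimate (4) needs the weight bound. By Lemma 3.1, networks of a fixed width can approach $1-|x|^2$, which vanishes on the unit sphere. Their parameters must then diverge, as in other nonclosedness phenomena [23, 24].

In computations, the constraint is imposed at $N_B$ points. The next theorem locates the transition to locking. It assumes no weight bound.

**Theorem 3.4.**

1. *Let $\gamma$ be a curved algebraic patch and let $N_B>P(n)$. For almost every $(s^1,\dots,s^{N_B})\in U^{N_B}$, the only network of width $n$ that vanishes at all the points $x^j=\gamma(s^j)$ is $u=0$.*
2. *Let $\Omega$ be the unit ball and $\sigma=\tanh$. For every $\varepsilon>0$ there is an $n_0$ with the following property. If $n\ge2m+n_0$ and $N_B\le P(m)$ for some $m\ge1$, then for almost every choice of $N_B$ points on $\partial\Omega$, some network $u$ of width $n$ vanishes at all of them and satisfies $\|u-u^*\|_{H^2(\Omega)}<\varepsilon$.*

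As $m\to\infty$, the ratio $P(2m+n_0)/P(m)$ tends to $2$ for $L=1$ and to $4$ for $L\ge2$.

Boundedness of the multipliers is central to the analysis in [2]. In the locked regime, it is incompatible with convergence of the parameters to a nonzero network.

**Corollary 3.5.** *Take points as in Theorem 3.4(1). Let the parameters $\theta_k$ be produced by any optimizer, and let $\lambda_{k+1}^j=\lambda_k^j+\eta\,u_{\theta_k}(x^j)$. If $\theta_k\to\theta$, then either $u_\theta=0$ or $|\lambda_k|$ grows linearly in $k$.*

Indeed, $\lambda^j_k/k\to\eta\,u_\theta(x^j)$ for each $j$.

**Remark 3.6.** On a circle, and for $\sigma\ne\sin$, every sufficiently large set of points causes locking at a given width. This includes uniform grids. By Theorem 2.3, a nonzero network has finitely many zeros on the circle. Their number is bounded uniformly in $\theta$, because the real field expanded by the Pfaffian functions $\exp$ and $\operatorname{erf}$ is o-minimal [25].

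We now turn to the max–min problem. The multiplier enters linearly, so it has no effect on the expected loss of a random network whose trace vanishes on average. On a ball there are many such random networks.

**Lemma 3.7.** *Let $\Omega$ be the unit ball. For every $\varepsilon>0$ there are $M>0$ and a random element $w$ of $\mathcal D$ such that $v=M\,\mathbb E[w]$ satisfies $Tv=0$ and $\|v-u^*\|_{H^2(\Omega)}<\varepsilon$.*

On the ball, elliptic regularity gives a constant $C_0$ with $\|v\|_{H^2(\Omega)}\le C_0\|Nv\|$ for all $v\in X$.

**Theorem 3.8.** *Let $\Omega$ be the unit ball, and fix $\sigma$, $L$, $B$ and $\beta>0$. Let $(u_k,\lambda_k)$ satisfy (3), and put $\bar u_K=\frac1K\sum_{k<K}u_k$.*

1. *The value of (2) over $A_n$ is $\|f\|^2$ for every $n$. In contrast, $0\le D_n<\|f\|^2$ for every $n$, and $D_n\to0$ as $n\to\infty$.*
2. *The running means satisfy*
$$
\|T\bar u_K\|=O(K^{-1/2}),\qquad \limsup_{K\to\infty}\|\bar u_K-u^*\|_{H^2(\Omega)}\le C_0\sqrt{D_n}.
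$$
3. *For every $n$ there is a constant $c_n>0$, independent of $\eta$ and of the choice of quasi-minimizers, such that*
$$
\liminf_{K\to\infty}\frac1K\sum_{k<K}\|Tu_k\|\ge c_n .
$$
*Neither $(u_k)$ nor $(\lambda_k)$ converges in $L^2$.*

*Proof.* The value of (2) is $J(0)=\|f\|^2$ by Theorem 3.2. Taking $\lambda=0$ shows that $D_n\ge0$. If $u$ is a random element of $A_n$ with $\mathbb E[Tu]=0$, then $\min_{A_n}\mathcal L_\lambda\le\mathbb E[\mathcal L_\lambda(u)]$ for every $\lambda$. Therefore
$$
D_n\le\mathbb E\big[J(u)+\beta\|Tu\|^2\big]. \tag{5}
$$

Put $S=\max_{w\in\mathcal D}(\|Nw\|^2+\beta\|Tw\|^2)$. Take $v=M\,\mathbb E[w]$ from Lemma 3.7 with $J(v)<\|f\|^2$, so that $\langle Nv,f\rangle>0$. For small $t>0$, inequality (5) with $u=tw$ gives
$$
D_n\le\|f\|^2-\frac{2t}M\langle Nv,f\rangle+t^2S<\|f\|^2 .
$$
For $n\ge M$, let $w_1,\dots,w_n$ be independent copies of $w$. By (1), the function $u=\frac Mn\sum_iw_i$ lies in $A_n$, and its mean is $v$. Splitting (5) into mean and variance yields
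$$
D_n\le J(v)+M^2S/n.
$$
Since $J(v)$ can be made arbitrarily small, $D_n\to0$. This proves the first statement.

Because $\eta\le2\beta$, the update rule gives
$$
\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2\eta}
\le\langle\lambda_k,Tu_k\rangle+\beta\|Tu_k\|^2
\le D_n+\delta_k-J(u_k).
$$
We sum over $k<K$, divide by $K$ and use $\lambda_K=\eta K\,T\bar u_K$. The result is
$$
\frac{\eta K}2\|T\bar u_K\|^2+\frac1K\sum_{k<K}J(u_k)\le D_n+o(1). \tag{6}
$$
This gives the bound on $T\bar u_K$. By convexity, it also gives $J(\bar u_K)\le D_n+o(1)$. The means lie in the closed convex hull of $A_n$, which is compact in $H^2(\Omega)$. Every limit point $\bar u$ has zero trace, so
$$
\|\bar u-u^*\|_{H^2(\Omega)}\le C_0\sqrt{J(\bar u)}\le C_0\sqrt{D_n}.
$$
This proves the second statement.

Finally, (4) provides a constant $C'>0$ such that
$$
J(u)\ge\|f\|^2-2\|f\|\,\|Nu\|\ge\|f\|^2-C'\|Tu\|^\alpha\qquad\text{on }A_n .
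$$
Combining this with (6) and Jensen's inequality, we obtain
$$
\liminf_{K\to\infty}\frac1K\sum_{k<K}\|Tu_k\|\ge\Big(\frac{\|f\|^2-D_n}{C'}\Big)^{1/\alpha}=:c_n>0 .
$$
In particular, $\lambda_{k+1}-\lambda_k=\eta Tu_k$ does not tend to zero, so $(\lambda_k)$ does not converge. If $u_k\to u$ in $L^2(\Omega)$, then compactness gives convergence in $H^2(\Omega)$. The means have the same limit, so $Tu=0$. Then $Tu_k\to0$, which is a contradiction. ∎

**Remark 3.9.** The order of the limits decides the outcome. For fixed $\beta$, we have $D_n\to0$ as $n\to\infty$. For fixed $n$, Theorem 3.2(2) gives $D_n\to\|f\|^2$ as $\beta\to\infty$. Closing the duality gap by raising the penalty thus leads back to the zero function.

## 4. Examples

**Flat and transcendental patches.** Both assumptions on $\gamma$ are needed. If the patch lies in a hyperplane $\{\ell=0\}$, then $\tanh\ell$ vanishes on it. The regular zero set of a network is an analytic hypersurface, usually curved, so analyticity cannot replace algebraicity. The rectangles used in [2] have flat sides and lie outside the scope of Theorem 3.2.

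**The arctangent.** Theorem 2.3 fails for this analytic sigmoidal activation. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$, and put $t_j=2/\sqrt3+2e_j\cdot x$. Then
$$
\operatorname{Re}\prod_{j=1}^3(1+\mathrm it_j)=1-\sum_{i<j}t_it_j=3(|x|^2-1).
$$
Hence $\cos\big(\sum_j\arctan t_j\big)$ vanishes exactly on the unit circle. The three-neuron network $\sum_j\arctan t_j$ is therefore constant on the circle but not on the plane.

**Nonzero boundary data.** On the unit circle, $x_1^2$ is not the trace of an affine function. By Theorem 2.3(2), no network in $\mathcal N$ has this boundary value, and the constrained problem is infeasible.

**Size of the threshold.** Take $200$ independent uniformly distributed points on a circle. Almost surely, every architecture with one hidden layer of at most $49$ neurons locks. The 2-256-256-1 architecture of [2] has $66{,}817$ parameters, so $200$ points are far below its threshold.

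**A domain on which averaging fails.** Let $\Omega$ be a stadium, bounded by two segments and two semicircles. Inequality (6) still holds, with $D_n\le\|f\|^2$. The elements of $A_n$ extend holomorphically, with a uniform bound, to a fixed complex neighborhood of $\overline\Omega$. Every limit point of $(\bar u_K)$ is therefore analytic near $\overline\Omega$ and zero on $\partial\Omega$. It must vanish on the two complete circles, which pass through $\Omega$. If $u^*$ does not vanish on these circles, the trace theorem bounds the $H^2$ error from below, uniformly in $n$. Thus Theorem 3.8 does not extend to all convex domains.

## 5. Conclusions

We determined the feasible set of the problem that AL-PINNs relax, for zero Dirichlet data on any domain with a curved algebraic boundary piece. It is a single point, whatever the width and depth. On a ball, the relaxation with a fixed penalty still approximates the PDE: its iterates do not settle, but their mean is accurate in $H^2$ at large width.

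The constants $C$, $\alpha$ and $c_n$ are not explicit, and the persistent boundary error may be very small for wide networks. Quantifying it remains open, as does extending Theorem 3.8 to all smooth algebraic boundaries.

## Appendix. Proof of Theorems

### Proof of Lemma 2.4

Adding $-y_j^2$ to the list of the $z_i$ raises $p$ by one and the transcendence degree by at most one. We may therefore assume that each $y_j^2$ is a rational linear combination of the $z_i$ modulo constants.

Let $\mathbb M$ be the fraction field of $\mathcal O(U)$. The common constants of its derivations $\partial_1,\dots,\partial_\nu$ are $\mathbb C$. We use the Kähler differentials of $\mathbb M$ over $\mathbb C$, with exterior derivative $\mathrm d$. Elements of $\mathbb M$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $\mathbb M$. Define
$$
\omega(z)=e^{-z}\,\mathrm d(e^z)-\mathrm dz,\qquad \omega_j=\omega(-y_j^2),
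$$
$$
\xi_j=\mathrm d\big(G(y_j)\big)-e^{-y_j^2}\,\mathrm dy_j-G(y_j)\,\omega_j .
$$
The map $\omega$ is $\mathbb Q$-linear and vanishes on constants. Hence each $\omega_j$ lies in the $\mathbb C$-span $\Lambda$ of the $\omega(z_i)$. Direct computation gives
$$
\mathrm d\omega(z)=0,\qquad \mathrm d\xi_j=\omega_j\wedge\xi_j. \tag{7}
$$
By the chain rule, the contraction $\iota_a$ with $\partial_a$ annihilates $\omega(z)$ and $\xi_j$. It therefore suffices to show that the $p+q$ forms $\omega(z_i),\xi_j$ are independent over $\mathbb M$. Together with $\mathrm ds_1,\dots,\mathrm ds_\nu$, they then give $\nu+p+q$ independent forms in the span of the differentials of the field in the statement.

*Step 1: reduction to constant coefficients.* By (7), the operator $\mathsf D_a=\iota_a\mathrm d+\mathrm d\iota_a$ annihilates all these forms. It satisfies $\mathsf D_a(h\zeta)=(\partial_ah)\zeta+h\mathsf D_a\zeta$. Take a shortest $\mathbb M$-linear relation among forms annihilated by every $\mathsf D_a$, with one coefficient equal to $1$. Applying $\mathsf D_a$ gives a shorter relation, which must be trivial. So all the coefficients are constant. For such forms, independence over $\mathbb C$ thus implies independence over $\mathbb M$.

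*Step 2: the forms $\omega(z_i)$.* We use [17, Proposition 4]: if $c_1,c_2,\ldots\in\mathbb C$ are linearly independent over $\mathbb Q$ and a finite sum $\sum_\mu c_\mu\,\mathrm dh_\mu/h_\mu$ equals $\mathrm dv$, where $h_\mu\in\mathbb M\setminus\{0\}$ and $v\in\mathbb M$, then every $h_\mu$ is algebraic over $\mathbb C$, hence constant.

Suppose that $\sum_ib_i\omega(z_i)=0$ with $b_i\in\mathbb C$. Write $b_i=\sum_\mu m_{i\mu}c_\mu$ with integers $m_{i\mu}$ and $\mathbb Q$-independent numbers $c_\mu$. The cited result shows that each $\exp(\sum_im_{i\mu}z_i)$ is constant. Hence all $m_{i\mu}$ vanish, and the $\omega(z_i)$ are independent. The same argument shows that $\omega(z)=0$ only for constant $z$.

*Step 3: the forms $\xi_j$.* Suppose that the $\xi_j$ are dependent over $\mathbb C$ modulo $\Lambda$. After renumbering, a shortest relation reads
$$
\sum_{j=1}^ra_j\xi_j=\zeta\in\Lambda,\qquad a_1=1,\quad a_j\ne0 .
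$$
By minimality and Steps 1 and 2, the forms $\omega(z_1),\dots,\omega(z_p),\xi_2,\dots,\xi_r$ are independent over $\mathbb M$. We apply $\mathrm d$ to the relation and eliminate $\xi_1$:
$$
\omega_1\wedge\zeta+\sum_{j=2}^ra_j(\omega_j-\omega_1)\wedge\xi_j=0 .
$$
Independence forces $\omega_j=\omega_1$ for $j\le r$ and $\omega_1\wedge\zeta=0$. Since $\omega_1\ne0$, we have $\zeta=b\omega_1$ for some $b\in\mathbb C$.

Put $y=y_1$. By Step 2, $y_j^2=y^2+\tau_j$ with constants $\tau_j$. Here $\tau_1=0$, and $\tau_j\ne0$ for $j\ge2$ because $y_j\ne\pm y$. Set
$$
\rho=e^{y^2}\Big(b+\sum_{j=1}^ra_jG(y_j)\Big).
$$
After multiplication by $e^{y^2}$, the relation becomes
$$
\mathrm d\rho=\Big(2y\rho+1+\sum_{j=2}^ra_je^{-\tau_j}\frac y{y_j}\Big)\mathrm dy .
$$
Thus $\rho$ is algebraic over $\mathbb C(y)$. The derivation $d/dy$ extends uniquely to the finite extension $\mathbb C(y,y_2,\dots,y_r,\rho)$, and the bracket is $\rho'$.

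We take the normalized field trace down to $\mathbb C(y)$, which commutes with the derivation. For $j\ge2$, the polynomial $y^2+\tau_j$ is not a square in $\mathbb C(y)$, so $y/y_j$ has trace zero. The normalized trace of $\rho$ is therefore a rational function $\rho_0$ with
$$
\rho_0'-2y\rho_0=1 .
$$
A finite pole of $\rho_0$ would give a pole on the left. A nonzero polynomial $\rho_0$ would give a left side of positive degree, and $\rho_0=0$ is not a solution. This contradiction completes the proof. ∎

### Proof of Theorem 2.3

We build the network one transcendental function at a time, and show that restriction to the patch creates no new relation. Write $\hat h=h\circ\gamma$ for $h\in\mathcal O(\mathbb R^d)$.

*Step 1: chains.* A *chain* is a finite sequence of steps, each of which introduces a *generator* or a *logarithm*. After $j$ steps, let $\varphi$ denote the list of generators and $\psi$ the list of logarithms. Let $R_j$ be the ring of elements of $\mathcal O(\mathbb R^d)$ that are algebraic over $\mathbb C(\varphi)$. Let $V_j$ be the $R_j$-module spanned by $1,x_1,\dots,x_d$ and $\psi$. Thus $R_0=\mathbb C$, and $V_0$ consists of the affine functions. Step $j+1$ has one of three types:

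- **(E)** choose $z\in V_j$ and introduce the generator $e^z$;
- **(G)** choose $y\in V_j$ and introduce the generator $G(y)$;
- **(L)** choose $z\in\mathcal O(\mathbb R^d)$ with $e^z\in R_j$ and introduce the logarithm $z$.

Chains can be concatenated, so the union of all the $V_j$ over all chains is a linear space. Let $u$ be a real element of it. After a step (E) with $z=u$, the ring contains $e^u$, $\tanh u$, $(1+e^{-u})^{-1}$ and $\tanh\log(1+e^u)$, since these are analytic and rational in $e^u$. The module then contains their products with $u$, which include SiLU and Mish. A further step (L) gives softplus. A step (E) with $z=\mathrm iu$ gives $\sin u$, and steps (G) give erf and GELU. Hence every network lies in some $V_j$.

Call a chain *reduced* if both of the following hold:

- the functions $z$ of its steps (E) and (L) are $\mathbb Q$-independent modulo constants;
- the functions $y$ of its steps (G) are nonconstant and distinct up to sign.

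If the function $z$ of step $j+1$ depends on the earlier ones, then already $z\in V_j$ and $e^z\in R_j$. If $y$ is constant or equals an earlier one up to sign, then already $G(y)\in R_j$, because $G$ is odd. Such steps can be deleted, so it suffices to consider reduced chains.

We prove the following statement by induction, the case $j=0$ being empty.

> $(I_j)$ The restrictions of the $j$ generators and logarithms introduced in the first $j$ steps of a reduced chain are algebraically independent over $\mathbb C(s)$.

*Step 2: $(I_j)$ implies that restriction is injective on $V_j$.* A nonzero $h\in R_j$ satisfies a polynomial relation $\sum_ip_i(\varphi)h^i=0$ with $p_0(\varphi)\ne0$. By $(I_j)$, also $p_0(\hat\varphi)\ne0$. Hence $\hat h$ is nonzero and algebraic over $\mathbb C(\hat\varphi)$.

Let $\mathbb K$ be the fraction field of $\{\hat h:h\in R_j\}$, and let $\mathbb F=\mathbb C(s,\gamma,\hat\psi)$. These fields are algebraic over $\mathbb C(\hat\varphi)$ and $\mathbb C(s,\hat\psi)$, respectively. By $(I_j)$, they are algebraically independent over $\mathbb C$. Algebraically independent extensions of an algebraically closed field are linearly disjoint [26, Chapter VIII, §4]. Thus elements of $\mathbb F$ that are linearly independent over $\mathbb C$ remain so over $\mathbb K$.

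The functions $1,\gamma_1,\dots,\gamma_d,\hat\psi$ are linearly independent over $\mathbb C$, by $(I_j)$ and because $\gamma$ is curved. Suppose that
$$
u=h_0+\sum_ih_ix_i+\sum_ih_i'\psi_i,\qquad h_i,h_i'\in R_j,
$$
restricts to zero. By linear disjointness, all the coefficients restrict to zero. They therefore vanish, and $u=0$.

*Step 3: $(I_j)$ implies $(I_{j+1})$.* We check the hypotheses of Lemma 2.4 for the functions $\hat z$ and $\hat y$ of the first $j+1$ steps. Every $y$ lies in $V_j$. By Step 2, the $\hat y$ are nonconstant and distinct up to sign.

If step $j+1$ is not of type (L), every $z$ also lies in $V_j$, and the $\hat z$ are independent modulo constants by Step 2. If it is of type (L), every $e^{\pm z}$ lies in $R_j$. An integer relation $\sum_im_i\hat z_i=c$ then says that $\exp(\sum_im_iz_i)-e^c\in R_j$ restricts to zero. By Step 2 this function vanishes, so $\sum_im_iz_i$ is constant and all $m_i$ are zero.

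By Lemma 2.4, the field generated by $s$ and all $\hat z,e^{\hat z},\hat y,G(\hat y)$ has transcendence degree at least $\nu+j+1$. Each of the functions $z,e^z,y,G(y)$ is a generator, a logarithm or an element of $V_j$. So this field is algebraic over the field generated by $s$ and the $j+1$ restricted generators and logarithms. This proves $(I_{j+1})$. The first statement of the theorem now follows from Step 2.

*Step 4: algebraic values.* If $\hat u$ is algebraic, then $(\gamma,\hat u)$ is an algebraic patch in $\mathbb R^{d+1}$. The nonzero network $u(x)-x_{d+1}$ vanishes on it, so this patch lies in a hyperplane. Since $\gamma$ is curved, the hyperplane is the graph of an affine function $\ell$. Then $u-\ell$ vanishes on $\gamma$, and $u=\ell$. ∎

### Proof of Lemma 3.1

Let $\mathcal C_r$ be the closure in $C^2(\overline\Omega)$ of the linear combinations of $r$ elements of $\mathcal D$. Choose $b\in(-B,B)$ at which no derivative of $\sigma$ vanishes. This is possible because $\sigma$ is analytic and not a polynomial. For any smooth $h$,
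$$
\frac{\sigma(th+b)-\sigma(b)}{t\,\sigma'(b)}\to h\quad\text{in }C^2(\overline\Omega)\text{ as }t\to0 .
$$
Descending through the layers, we find that every admissible first-layer neuron $\sigma(a\cdot x+b)$ lies in $\mathcal C_{2^{L-1}}$. For a multi-index $\mu$, its derivative $\partial_a^\mu$ at $a=0$ is $\sigma^{(|\mu|)}(b)x^\mu$. This derivative is a limit of difference quotients with a fixed number of terms. Hence every monomial, and so every polynomial, lies in some $\mathcal C_r$. Polynomials are dense in $H^2(\Omega)$. ∎

### Proof of Theorem 3.2

The first statement follows from Theorem 2.3.

For the second, we use the Łojasiewicz inequality [27, Theorem 6.4]. If two real analytic functions $F_1,F_2$ are defined near a compact semialgebraic set, and $F_1$ vanishes on that set wherever $F_2$ does, then $|F_1|\le C|F_2|^\alpha$ there for some $C,\alpha>0$. We apply this on the parameter set of $A_n$, with
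$$
F_1(\theta)=\|u_\theta\|_{H^2(\Omega)}^2,\qquad F_2(\theta)=\|Tu_\theta\|^2.
$$
Both are analytic, being integrals of jointly analytic functions over compact sets. The first statement gives the condition on the zero sets. This proves (4), and we may take $\alpha\le1$ because $F_2$ is bounded. A penalty minimizer satisfies $\beta\|Tu\|^2\le J(0)$, which gives the stated rate.

For the third, let $(u,\lambda)$ be a saddle point. Maximality in $\lambda$ forces $Tu=0$, so $u=0$. Minimality along the segments $\{tw:|t|\le1\}\subset A_n$ gives
$$
\langle\lambda,Tw\rangle=2\langle f,Nw\rangle\qquad\text{for all }w\in\mathcal D .
$$
By Lemma 3.1, this identity extends to all $w\in H^2(\Omega)$. Taking $w=u^*$ yields $f=0$, a contradiction. ∎

### Proof of Theorem 3.4

*First statement.* Put $h(\theta,s)=u_\theta(\gamma(s))$. Suppose that $u_\theta\ne0$ vanishes at all the points. By Theorem 2.3, $h(\theta,\cdot)$ is a nonzero analytic function, so each $s^j$ is a zero of finite order. Hence there are multi-indices $\mu_j$ with
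$$
\partial_s^{\mu_j}h(\theta,s^j)=0,\qquad \nabla_s\partial_s^{\mu_j}h(\theta,s^j)\ne0,\qquad j=1,\dots,N_B .
$$
For fixed multi-indices, these conditions define a submanifold of $\mathbb R^{P(n)}\times U^{N_B}$ of codimension $N_B$. Its dimension is less than $\nu N_B$, so its projection to $U^{N_B}$ has measure zero. There are only countably many choices of multi-indices.

*Second statement.* Let $\gamma:\mathbb R^{d-1}\to\partial\Omega$ be the inverse stereographic projection, which is a curved algebraic patch. We first find parameters $\theta_0$ of width $m$ at which the $P(m)$ parameter derivatives have linearly independent traces.

Choose $\mathbb Q$-independent real numbers $\varrho_1,\dots,\varrho_m$. Set all biases to $0$, all output weights to $1$, and all weights entering the $i$-th neuron of each hidden layer to $\varrho_i$. The preactivations and outputs of layer $l$ are
$$
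z_{l,i}=\varrho_iS_{l-1},\qquad t_{l,i}=\tanh z_{l,i},\qquad\text{where } S_0=\sum_ax_a,\quad S_l=\sum_it_{l,i}.
$$
We claim that the steps (E) with the functions $z_{l,i}$, taken layer by layer, form a reduced chain. Suppose that this holds through layer $l$. By the statement $(I_j)$ above, the restricted outputs of these layers are algebraically independent over $\mathbb C(s,\gamma)$. Hence $1,S_0,\dots,S_l$ are linearly independent, and the chain remains reduced through layer $l+1$. This proves the claim, and all the $\hat t_{l,i}$ are algebraically independent over $\mathbb C(s,\gamma)$.

Let a dot denote the derivative in a parameter direction at $\theta_0$. With output weights $a_i$ and output bias $c$, we have
$$
\dot u=\dot c+\sum_i\dot a_i\,t_{L,i}+\sum_i(1-t_{L,i}^2)\,\dot z_{L,i}.
$$
Each $\dot z_{L,i}$ is a polynomial in $x$ and the outputs of the earlier layers. Suppose that $\dot u$ vanishes on the patch. Comparing powers of the $\hat t_{L,i}$ shows that every $\dot z_{L,i}$ vanishes there and that $\dot a_i=\dot c=0$. For $l\ge2$, the function $\dot z_{l,i}$ has the same form one layer lower, with the last sum multiplied by $\varrho_i\ne0$. We can therefore repeat the argument down to the first layer. There $\dot z_{1,i}$ is affine and vanishes on the sphere, so it is zero. Thus the direction is zero, and the traces are independent.

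Since $N_B\le P(m)$, some $N_B\times N_B$ minor of the Jacobian of
$$
\theta\mapsto\big(u_\theta(x^1),\dots,u_\theta(x^{N_B})\big)
$$
at $\theta_0$ is a nonzero analytic function of the points. This map is therefore a submersion at $\theta_0$ for almost every choice of points.

Next, let $\mathcal P_r$ be the polynomials of degree at most $r$. The Laplacian maps $(1-|x|^2)\mathcal P_r$ injectively, hence bijectively, to $\mathcal P_r$. It is also an isomorphism from $X$ to $L^2(\Omega)$. So there is a polynomial $p$ with $Tp=0$ and $\|p-u^*\|_{H^2(\Omega)}<\varepsilon$. Lemma 3.1 gives networks $v_i\to p$ in $C^2(\overline\Omega)$ whose width $n_0$ does not depend on $m$ or on the points.

Since $v_i(x^j)\to0$, the submersion theorem gives $\theta_i\to\theta_0$ such that, for large $i$,
$$
u_{\theta_i}(x^j)=u_{\theta_0}(x^j)-v_i(x^j),\qquad j=1,\dots,N_B .
$$
The networks $v_i+u_{\theta_i}-u_{\theta_0}$ have width $n_0+2m$, vanish at all the points, and converge to $p$ in $H^2(\Omega)$. ∎

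### Proof of Lemma 3.7

Let $\chi$ be the probability density on the orthogonal group $O(d)$, with respect to Haar measure, that is proportional to $(d+\operatorname{tr}Q)^r$. Define a bounded operator on $H^2(\Omega)$ by
$$
\Pi u(x)=\int_{O(d)}\chi(Q)\,u(Qx)\,dQ .
$$
The density concentrates at the identity as the integer $r$ grows. Fix $r$ so that $\|\Pi u^*-u^*\|_{H^2(\Omega)}<\varepsilon$.

For smooth $u$, a fixed unit vector $e$ and $Q_0\in O(d)$, we have
$$
\Pi u(Q_0e)=\int_{O(d)}\chi(QQ_0^{\top})\,u(Qe)\,dQ .
$$
This is a polynomial of degree at most $r$ in the entries of $Q_0$. Hence $T\Pi$ has finite rank. Also $T\Pi u^*=0$.

Because $\operatorname{span}\mathcal D$ is dense, $T\Pi$ maps it onto the whole finite-dimensional range. Let $\Sigma$ be a linear right inverse on that range with values in $\operatorname{span}\mathcal D$. Take $h_i\in\operatorname{span}\mathcal D$ with $h_i\to u^*$. The functions $h_i-\Sigma T\Pi h_i$ lie in $\ker T\Pi$ and also converge to $u^*$. We may thus choose a nonzero $h\in\operatorname{span}\mathcal D$ such that $v=\Pi h$ has zero trace and $\|v-u^*\|_{H^2(\Omega)}<\varepsilon$.

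Since $\mathcal D=-\mathcal D$, we can write $h=\sum_ic_iw_i$ with $c_i>0$ and $w_i\in\mathcal D$. Put $M=\sum_ic_i$. Draw an index $i$ with probability $c_i/M$ and, independently, a matrix $Q$ with density $\chi$. Orthogonal maps preserve the norm of the first-layer weight vector, so $w=w_i\circ Q$ lies in $\mathcal D$. By construction, $v=M\,\mathbb E[w]$. ∎
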